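# The logarithmic price of covariate-assisted word embeddings on separable data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariate-assisted word embeddings rescale each word by one factor per covariate, and the known fast rate for the resulting sentiment classifier is of order $n^{-1}\log n$. We determine how far this rate can be improved for independent, separable data with unrestricted word counts. Let the lexicon contain $d$ words with nonzero embeddings, and let the covariates have $m_1\ge\dots\ge m_L\ge2$ levels. Put $s=\sum_l(m_l-1)$, $s'=\sum_{l\ge2}(m_l-1)$ and $D=\prod_lm_l+ds$. For $n\ge D^4$, the minimax regret over estimators with values in the model is, up to universal constants,
$$\frac{D+\kappa\log n}{n},\qquad \kappa=(d-2)_+\min\{s,\,ds'\}.$$
The logarithm is thus unavoidable exactly when $L\ge2$ and $d\ge3$. For $L\ge2$ and $d\ge4$, each such estimator incurs it at infinitely many sample sizes on one fixed distribution. Separate support vector machines for the covariate profiles incur no logarithm, so imposing the model can worsen the rate even when the model is exactly true.

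**MSC2020 subject classifications:** Primary 62H30; secondary 62C20, 68Q32.

**Keywords and phrases:** Minimax lower bound, ordinal regression, proper learning, sentiment analysis, word embeddings.

## 1. Introduction

A word can convey different sentiments when used by different people. A classifier can respond by treating every group of writers separately, or by tying the groups together through a structural model. One expects the second approach to be at least as accurate whenever the structure is correct.

Xu, Dai and Wang [1] proposed such a model within the ordinal regression framework of [2]. Each level of each covariate rescales the word embeddings, and the effects of different covariates multiply. For $K$ sentiment levels and embeddings of dimension $p$, their Theorem 1 bounds the regret on separable data by a quantity of order
$$\frac{D_1}{n}\log\frac n{D_1},\qquad D_1=\max\Big\{p+d\sum_lm_l,\ K\prod_lm_l\Big\}.\tag{1.1}$$
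They give no lower bound. Capacity bounds for multilinear classifiers, such as those in [3], cannot decide whether the logarithm in (1.1) is needed. Indeed, every class of finite VC dimension admits a predictor with error $O(1/n)$ on separable data [4], although that predictor may lie outside the class.

Estimators that stay inside the class are called *proper*. The closest work on them is by Bousquet, Hanneke, Moran and Zhivotovskiy [5], who build on an argument of Daniely and Shalev-Shwartz [6]. They show that the support vector machine (SVM) is optimal for halfspaces. They also show that an infinite hollow star number forces a logarithm on all proper learners along a sequence of accuracies. In that general bound the logarithm is not multiplied by any dimension, although a dimension factor is attained by classes constructed for the purpose. Logarithmic lower bounds are also known for the worst consistent halfspace [7] and, on fixed distributions, for the worst empirical risk minimizer [8]. These two results leave room for a better proper estimator.

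This paper finds the proper minimax rate of the covariate-assisted model on separable data, with its dependence on all dimensions, once $n$ exceeds a fixed power of the model size. Neither $p$ nor $K$ enters the rate, and the intercepts carry no logarithm. With at least two covariates and three words, however, no choice of loss, penalty, tuning or algorithm removes the logarithm from the slopes. Its coefficient $\kappa$ is not a parameter count. It can be quadratic in the lexicon size, and it saturates as the largest covariate gains levels.

The main construction uses one product of parameters to force a number of independent discrete choices proportional to $d$. That one nonconvex constraint can encode many discrete choices is familiar from NP-hardness proofs [9]. Our polytope is related to the folding construction of Ben-Tal and Nemirovski [10] and to Yarotsky's sawtooth expansion of the square [11]. We combine it with the hidden-point argument of [5, 6], and pass to a fixed distribution by mixing over scales as in [12, 13]. The matching upper bound combines stable compression [5, 14] with a count of the combinatorial types of a parametric SVM.

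Section 2 fixes the model and the estimators, and Section 3 states the results. Section 4 works out two examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model and methodology

### 2.1. Preambles

Write $[N]=\{1,\dots,N\}$. An observation consists of a *profile* $x\in\prod_{l=1}^L[m_l]$, a vector of word counts $b\in\{0,1,2,\dots\}^d$ and a sentiment level $y\in[K]$. Here $K\ge2$ and $m_1\ge\dots\ge m_L\ge2$. The sentiment functions of [1] are $f=(f_1,\dots,f_{K-1})$ with
$$f_k(x,b)=\beta^T\mathbf E\big(b\circ w^{(1)}_{x_1}\circ\dots\circ w^{(L)}_{x_L}\big)+\beta_{0,k}(x),\qquad\beta_{0,1}(x)\ge\dots\ge\beta_{0,K-1}(x),$$
where $\circ$ is the entrywise product and $\mathbf E\in\mathbb R^{p\times d}$ is a given embedding matrix. Denote this class by $\mathcal F$.

We assume throughout that $\mathbf E$ has no zero column, since such a word could be deleted. Some $\mathbf E^T\beta$ then has no zero entry, and $\mathbf E^T\beta$ can always be absorbed into the factors of one covariate. Hence $\mathcal F$ consists exactly of the functions
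$$f_k(x,b)=\langle\theta(x),b\rangle+\beta_{0,k}(x),\qquad\theta(x)=w^{(1)}_{x_1}\circ\dots\circ w^{(L)}_{x_L},\tag{2.1}$$
with ordered intercepts. We call any $\theta$ of this form a *multiplicative slope*. As in [1], $\operatorname{sgn}(t)=1$ for $t>0$ and $\operatorname{sgn}(t)=-1$ for $t\le0$.

### 2.2. Proper and block-margin estimators

An estimator, possibly randomized, is *proper* if it always returns a member of $\mathcal F$. This covers the penalized estimator of [1] and the output of its coordinate descent algorithm, however they are tuned.

The upper bound concerns estimators that maximize the margin in the largest covariate. Call a pair $(i,j)$ of observations *comparable* if $x_i=x_j$ and $y_i>y_j$. Put $\tilde w(x)=w^{(2)}_{x_2}\circ\dots\circ w^{(L)}_{x_L}$, with $\tilde w=\mathbf 1$ when $L=1$. A *block-margin estimator* is a proper estimator that classifies the training data correctly and has a representation (2.1) in which each $w^{(1)}_a$ solves
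$$\min_{w\in\mathbb R^d}\|w\|_2^2\quad\text{subject to}\quad\langle w,\tilde w(x_i)\circ(b_i-b_j)\rangle\ge2\ \text{ for all comparable }(i,j)\text{ with }x_{i1}=a.\tag{2.2}$$
The remaining factors may depend on the data in any way.

The *hard-margin estimator* minimizes the penalty $\|\beta\|_2^2+\sum_{l,a}\|w^{(l)}_a\|_2^2$ of [1] subject to zero hinge loss on the training data.

**Lemma 1.** *Suppose that some member of $\mathcal F$ has zero hinge loss on the training data. Then a block-margin estimator exists. If $L\ge2$, the hard-margin estimator exists and is a block-margin estimator.*

## 3. Theory

The training data are $n$ independent draws from a distribution $P$ that satisfies the following separability condition.

**Assumption S.** There is $f^*\in\mathcal F$ with $\operatorname{sgn}(y-k)f_k^*(x,b)\ge1$ almost surely for every $k\in[K-1]$.

Let $\mathcal P$ be the set of these distributions. The ideal sentiment function is $f^0_k=\operatorname{sgn}(f_k^*)$, and the regret of [1] becomes
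$$e(f,f^0)=\frac1{K-1}\sum_{k=1}^{K-1}P\big(\operatorname{sgn}f_k(x,b)\ne\operatorname{sgn}(y-k)\big).$$

Every $P\in\mathcal P$ meets Assumptions A and B of [1] for the hinge loss, with zero approximation error and $\alpha=\gamma=1$. To see this, note that $f^*$ and $f^0$ have zero hinge risk. The hinge loss truncated at 1 dominates the error indicator, and its variance is at most its mean. Our lower bounds therefore apply within the setting of (1.1).

Define $\mathcal R_n=\inf_{\hat f}\sup_{P\in\mathcal P}E\,e(\hat f,f^0)$, with the infimum over proper estimators, and put
$$\overline M=\prod_{l=1}^Lm_l,\qquad s=\sum_{l=1}^L(m_l-1),\qquad s'=\sum_{l=2}^L(m_l-1),$$
$$D=\overline M+ds,\qquad\kappa=(d-2)_+\min\{s,ds'\}.$$
The letters $c$ and $C$ denote positive universal constants.

**Theorem 1.** *If $n\ge D$, then $\mathcal R_n\ge cD/n$. If $L\ge2$ and $d\ge3$, then also*
$$\mathcal R_n\ge c\,\frac{ds'}n\Big(1+\log\frac n{ds'}\Big)\quad\text{for }n\ge ds',\tag{3.1}$$
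$$\mathcal R_n\ge c\,\frac\kappa n\Big(1+\log\frac n\kappa\Big)\quad\text{for }n\ge\kappa d^3.\tag{3.2}$$

**Theorem 2.** *Let $n\ge D$. Every block-margin estimator satisfies*
$$\sup_{P\in\mathcal P}E\,e(\hat f,f^0)\le C\,\frac{D+d\min\{s,ds'\}\log n}n.$$
*If $d\le2$, then $\mathcal R_n\le CD/n$.*

**Corollary 1.** *For all $d,L,K,p$ and all $n\ge D^4$,*
$$c\,\frac{D+\kappa\log n}n\le\mathcal R_n\le C\,\frac{D+\kappa\log n}n.$$
*For $L\ge2$ and $d\ge3$, the hard-margin estimator attains this rate.*

The model is linear once the factors of covariates $2,\dots,L$ are fixed, and these contain about $ds'$ parameters. One might therefore expect (3.1) to give the right coefficient of $\log n$. Corollary 1 shows that the coefficient can be larger by a factor of order $d$. In the construction, each level of the first covariate reads order $d$ digits from one of these parameters, and every digit costs a logarithm.

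The next result shows that the logarithm is caused by the requirement $\hat f\in\mathcal F$.

**Corollary 2.** *Fit a separate hard-margin ordinal SVM for each profile, that is, apply (2.2) with the profile as the only covariate. This estimator has expected regret at most $Cd\overline M/n$ for all $n\ge1$ and $P\in\mathcal P$.*

The least favorable distributions in Theorem 1 change with $n$. With one more word, a single distribution suffices.

**Theorem 3.** *Let $L\ge2$ and $d\ge4$. For every sequence $(\hat f_n)$ of proper estimators there is $P\in\mathcal P$, not depending on $n$, such that*
$$\limsup_{n\to\infty}\ \Pr\Big(e(\hat f_n,f^0)\ge c\,\frac{\kappa\log n}n\Big)=1.$$

For these $L$ and $d$, the rate $O_p(n^{-1}\log n)$ in Corollary 1 of [1] thus cannot be replaced by $o_p(n^{-1}\log n)$, even with constants that depend on $P$.

## 4. Examples

### 4.1. Two binary covariates

The Yelp analysis in [1] distinguishes elite users and users with many useful votes. Take accordingly $L=2$, $m_1=m_2=2$ and $d\ge3$. The model then imposes the restriction
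$$\theta(1,1)\circ\theta(2,2)=\theta(1,2)\circ\theta(2,1).$$
By (3.1), every proper estimator has worst-case regret at least $c(d/n)\{1+\log(n/d)\}$ over $\mathcal P$ for all $n\ge d$. By Corollary 2, four unrelated SVMs achieve $Cd/n$ over the same distributions.

### 4.2. One large and one binary covariate

Let $d\ge3$ and $n\ge D^4$. With one covariate of $m_1$ levels, such as the identity of the writer, $\mathcal R_n$ has order $dm_1/n$. After one binary covariate is added, it has order
$$\frac{dm_1}n\Big(1+\min\Big\{1,\frac d{m_1}\Big\}\log n\Big).$$
The new covariate adds only $d$ free slope parameters. Yet for $m_1\le d$ it multiplies the cost of all $dm_1$ existing ones by $\log n$.

## 5. Summary

On separable data and for $n\ge D^4$, the best possible form of (1.1) for a proper estimator is $(D+\kappa\log n)/n$. When $\kappa>0$, the logarithm can be removed only by predicting from outside the model.

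The lower bounds extend to every class of distributions containing $\mathcal P$, whereas the upper bounds do not cover label noise. The constructions use word counts that grow without bound. Some growth is necessary, because on a fixed finite set of documents every estimator that fits the training data has regret $O(1/n)$. We have not determined the exact rate throughout the range $n<D^4$, and we make no claim about computation.

## Appendix

**Proof of Lemma 1.** Write $g_i=\langle\theta(x_i),b_i\rangle$. Zero hinge loss implies $g_i-g_j\ge2$ for every comparable pair, by taking $k=y_j$. Conversely, suppose these inequalities hold, and let
$$M_k(x)=\max\{g_j:x_j=x,\ y_j\le k\},\tag{A.1}$$
where an empty maximum is read as $\min_ig_i-2$. The intercepts $\beta_{0,k}(x)=-1-M_k(x)$ are ordered and give zero hinge loss.

The hard-margin estimator therefore minimizes a coercive penalty over the nonempty closed set defined by the pairwise inequalities, so it exists. For $L\ge2$, absorb $\mathbf E^T\beta$ into the second covariate. Optimality in $w^{(1)}_a$ is then (2.2). For $L=1$, the problems (2.2) are feasible, and their solutions with the above intercepts give a block-margin estimator. □

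For the lower bounds, fix integers $h\ge1$ and $Q\ge2$, and let $R=Q^2$. Put $q=2$ if $h=1$ and $q=4h$ otherwise, and let
$$\mathcal C=\{z\in\mathbb R^q:z_2=z_1^2,\ 0\le z_1\le1\}.$$
An *$(h,Q)$-system* consists of a bounded polytope $\Pi\subset\mathbb R^q$ defined by at most $7hQ$ rational inequalities, and rational affine functions $\ell_{ir}$ for $i\in[h]$, $r\in[R]$, with two properties.

- **(S1)** For every $z\in\Pi\cap\mathcal C$ and every $i$, some $r$ has $\ell_{ir}(z)<0$.
- **(S2)** For every $\omega\in[R]^h$ there is a rational point $z(\omega)\in\Pi\cap\mathcal C$, with first coordinate in $(0,1)$, at which $\ell_{ir}>0$ for all $i$ and all $r\ne\omega_i$.

**Lemma 2.** *For all $h\ge1$ and $Q\ge2$ there is an $(h,Q)$-system with $\Pi\subseteq[0,1]^q$.*

**Proof of Lemma 2.** For $h=1$, take $\Pi=[0,1]^2$, and let $\ell_{1r}$ be the affine function that equals $(Rz_1-r+\frac12)^2-\frac12$ on $\mathcal C$. Its minimum over $r$ is at most $-\frac14$ there, which gives (S1). The point with $z_1=(\omega_1-\frac12)/R$ gives (S2).

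For $h\ge2$, write $z=(t_0,\tau_0,\dots,t_{2h-1},\tau_{2h-1})$ and introduce the constants $t_{2h}=\frac12$ and $\tau_{2h}=\frac14$. Let $\epsilon_a\in\{0,1\}$ be the parity of $a$. Define $\Pi$ by $z\in[0,1]^q$ and
$$Q^2\tau_i-2aQt_i+a^2\ \ge\ \tau_{i+1}-2\epsilon_at_{i+1}+\epsilon_a^2\qquad(0\le i<2h,\ a=0,\dots,Q).\tag{A.2}$$
There are $2h(Q+5)\le7hQ$ inequalities in all.

Put $\Delta_i=\tau_i-t_i^2$. Then (A.2) reads
$$Q^2\Delta_i-\Delta_{i+1}\ge(t_{i+1}-\epsilon_a)^2-(Qt_i-a)^2.$$
Let $\sigma(t)$ be the distance from $t$ to the nearest even integer, and let $\sigma_i=\sigma(Qt_i)$. The nearest even and odd members of $\{0,\dots,Q\}$ lie at distances $\sigma_i$ and $1-\sigma_i$ from $Qt_i$. So for each $i$ the inequalities (A.2) are equivalent to
$$Q^2\Delta_i-\Delta_{i+1}\ge\max\big\{t_{i+1}^2-\sigma_i^2,\ (1-t_{i+1})^2-(1-\sigma_i)^2\big\}.\tag{A.3}$$
Since $t_{i+1},\sigma_i\in[0,1]$, the right side is nonnegative, and it vanishes exactly when $t_{i+1}=\sigma_i$.

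On $\mathcal C$ we have $\Delta_0=\Delta_{2h}=0$. The left sides of (A.3), multiplied by $Q^{-2i-2}$, then sum to zero. Both sides of (A.3) must therefore vanish for every $i$. It follows that $\Pi\cap\mathcal C$ consists exactly of the points of $[0,1]^q$ with
$$\tau_i=t_i^2,\qquad t_{i+1}=\sigma(Qt_i)\qquad(0\le i<2h).$$
As $\sigma(t)\in\pm t+2\mathbb Z$, we have $\sigma(Q\sigma(t))=\sigma(Qt)$, and so $t_{2i}=\sigma(Rt_{2i-2})$ for $i\in[h]$. No $Rt_{2i-2}$ is an integer, because $\sigma$ maps integers to integers and $t_{2h}=\frac12$.

Define
$$\ell_{ir}(z)=R^2\tau_{2i-2}-(2r-1)Rt_{2i-2}+r(r-1).$$
On $\Pi\cap\mathcal C$ this equals $(Rt_{2i-2}-r)(Rt_{2i-2}-r+1)$. It is negative for the unique $r$ with $Rt_{2i-2}\in(r-1,r)$ and positive for all other $r$. This proves (S1).

Finally, $\sigma$ maps each interval $(r-1,r)$ affinely onto $(0,1)$. Starting from $t_{2h}=\frac12$, we can solve $\sigma(Rt_{2i-2})=t_{2i}$ backwards with $Rt_{2i-2}\in(\omega_i-1,\omega_i)$. Setting $t_{2i-1}=\sigma(Qt_{2i-2})$ and $\tau_i=t_i^2$ gives the rational point required in (S2). □

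We now place copies of this system inside the model. A *feature* is a pair $A=(l,a)$ with $2\le a\le m_l$, so there are $s$ features. Let $o=(1,\dots,1)$, and let $x_A$ be the profile obtained from $o$ by setting covariate $l$ to $a$. For features $A,B$ of different covariates, let $x_{AB}$ be obtained by making both changes. Every multiplicative slope satisfies
$$\theta(o)\circ\theta(x_{AB})=\theta(x_A)\circ\theta(x_B).\tag{A.4}$$

Fix $3\le d_0\le d$ and fix $\lfloor d_0/3\rfloor$ disjoint ordered triples of words in $[d_0]$. A *unit of depth $h$* is a tuple $(A,B,J,J^+)$. Here $A$ and $B$ are features of different covariates, $J$ is one of the triples, and $J^+\subseteq[d_0]$ is an ordered set of $q+1$ words beginning with $J$. A *design* is a collection of $G$ units of the same depth for which all the sets $\{A\}\times J^+$ and $\{B\}\times J$ are pairwise disjoint.

**Lemma 3.** *Let $L\ge2$. There is a design of depth 1 with $d_0s'/10\le G\le(d_0-2)s'$. There is also a design of depth $h\le d_0$ with*
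$$\tfrac1{80}\,d_0\min\{s,d_0s'\}\le Gh\le(d_0-2)\min\{s,d_0s'\}.$$

**Proof of Lemma 3.** Take a maximal collection of disjoint pairs of features from different covariates. The unpaired features all belong to one covariate, so there are at least $s'/2$ pairs. Each pair contains a feature outside the first covariate, so there are at most $s'$ pairs. Combine each pair with each triple. Since $d_0/5\le\lfloor d_0/3\rfloor\le d_0-2$, this gives the first design.

The same design proves the second claim if $d_0\le8$ or $s'\ge s/2$. Otherwise $m_1-1\ge s/2$, and we take
$$h=\lfloor(d_0-1)/4\rfloor\ge d_0/6,\qquad G=\min\{m_1-1,\lfloor d_0/3\rfloor s'\}\ge\tfrac15\min\{s,d_0s'\}.$$
Give each unit its own feature $A$ of the first covariate and its own pair $(B,J)$ with $B$ outside the first covariate. Extend $J$ to any $J^+$ of size $4h+1$. □

Define $\zeta(t)=(1+t,\,2-t,\,-3)$ and $\pi(t)=(1+t)(2-t)$, and define the invertible linear map
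$$H(z_0,z_1,\dots,z_q)=\big(2z_0-z_1,\ z_0+z_1,\ -\tfrac43(2z_0+z_1-z_2),\ z_3,\dots,z_q\big)\in\mathbb R^{J^+}.$$
For $t\in[0,1]$ and $z\in\mathbb R^q$,
$$H(1,z)_J\circ\zeta(t)\text{ is a multiple of }(1,1,4)\quad\Longleftrightarrow\quad(z_1,z_2)=(t,t^2).\tag{A.5}$$
Indeed, the product equals $\pi(t)(1,1,4)$ when $(z_1,z_2)=(t,t^2)$. The converse holds because $\pi(t)>0$ and $(z_0,z_1,z_2)\mapsto H(z_0,z)_J\circ\zeta(t)$ is an invertible linear map.

Say that $\theta$ *encodes* $z\in\mathcal C$ in a unit if
$$\theta_J(o)=\theta_J(x_{AB})=(1,1,-2),\qquad\theta_J(x_B)=\zeta(z_1),\qquad\theta_{J^+}(x_A)=H(1,z)/\pi(z_1).\tag{A.6}$$
One multiplicative slope can encode arbitrary points of $\mathcal C$ in all units of a design at once. To see this, let $\theta(o)$ equal $(1,1,-2)$ on every triple and 1 elsewhere. Because $\theta(o)$ has no zero entry, the vectors $\theta(x_A)$ can be prescribed freely for all features, with the entrywise ratios $\theta(x_A)/\theta(o)$ as factors. The prescriptions in (A.6) do not conflict, by the disjointness in a design. The required value of $\theta_J(x_{AB})$ then follows from (A.4).

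A *test* is a pair $(x,v)$ with $v\in\mathbb Q^d$. Its *value* at $\theta$ is $\langle\theta(x),v\rangle$, and $\theta$ *passes* it if the value is positive.

**Lemma 4.** *Given a unit of depth $h$ and an $(h,Q)$-system, there are at most $15hQ$ frame tests, and probe tests $T_{ir}$ for $i\in[h]$, $r\in[R]$, with the following properties. All have integer vectors and involve only the coordinates appearing in (A.6).*

*(a) A multiplicative slope that passes all frame tests fails, for every $i$, at least one $T_{ir}$.*

*(b) If $\theta$ encodes $z(\omega)$, then all frame tests and all $T_{ir}$ with $r\ne\omega_i$ have value greater than 2.*

**Proof of Lemma 4.** Attach to each of the four profiles a linear form $\nu$ and a polytope in the hyperplane $\{\nu=1\}$, as follows.

| Vector | Form $\nu$ | Polytope |
|---|---|---|
| $\theta_J(o)$ and $\theta_J(x_{AB})$ | $\theta_1$ | $\{(1,1,-2)\}$ |
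| $\theta_J(x_B)$ | $-\theta_3/3$ | $\zeta([0,1])$ |
| $\theta_{J^+}(x_A)$ | $(\theta_1+\theta_2)/3$ | $H(\{1\}\times\Pi)$ |

Within its hyperplane, each polytope is defined by inequalities $\chi\ge0$ with $\chi$ rational and linear. Four inequalities suffice at each of the first three profiles, and $7hQ$ suffice at the last.

For a rational $\eta\in(0,1)$, the frame tests are the conditions $\nu>0$ and $\chi+\eta\nu>0$. There are at most $7hQ+16\le15hQ$ of them. The probe $T_{ir}$ is the linear form in $\theta_{J^+}(x_A)$ that equals $\ell_{ir}(z)$ at $H(1,z)$. By (A.6) and (S2), the values in (b) are positive for every $\eta$.

Suppose that (a) fails along a sequence $\eta\to0$. After passing to a subsequence, we have one index $i$ and multiplicative slopes $\theta^\eta$ that pass the frame tests and all of $T_{i1},\dots,T_{iR}$. Divide each of the four vectors by its value of $\nu$. The normalized vectors are bounded, since relaxing the inequalities of a nonempty bounded polytope does not change its recession cone. Along a further subsequence they converge to
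$$(1,1,-2),\qquad(1,1,-2),\qquad\zeta(t),\qquad H(1,z),$$
for some $t\in[0,1]$ and $z\in\Pi$.

By (A.4), the entrywise product of the first two normalized vectors and that of the last two, restricted to $J$, are linearly dependent. Linear dependence is preserved in the limit, so (A.5) gives $z\in\mathcal C$. But $\ell_{ir}(z)\ge0$ for all $r$, contradicting (S1).

Thus (a) holds for some $\eta$. Only finitely many values occur in (b). Multiplying all tests by a suitable positive integer clears the denominators and makes these values exceed 2. □

The last lemma serves the upper bound. A *stable rule of size $V$* is a map $U$, defined on some subsets of $[2n]$, with two properties. First, $U(S)\subseteq[2n]\setminus S$. Second, every $S$ in the domain contains a set $S_0$ of at most $V$ elements such that $U(S')$ is defined and equals $U(S)$ whenever $S_0\subseteq S'\subseteq S$. The following is a form of the sampling argument in [5, 14].

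**Lemma 5.** *Let $U_1,\dots,U_N$ be stable rules of size $V\ge1$, and let $S$ be a uniformly random $n$-subset of $[2n]$. Counting undefined sets as empty, $E\max_j|U_j(S)|\le C(V+\log N)$.*

**Proof of Lemma 5.** The claim is trivial if $V>n/4$. Otherwise fix a rule $U$, and let $S'$ be a uniformly random $\lfloor n/2\rfloor$-subset of $S$. Given $S$ in the domain, the probability that $S_0\subseteq S'$ is
$$\prod_{0\le i<|S_0|}\frac{\lfloor n/2\rfloor-i}{n-i}\ge4^{-V}.$$
Hence for integers $t\ge1$,
$$\Pr(|U(S)|\ge t)\le4^V\Pr\big(|U(S')|\ge t,\ U(S')\cap S=\emptyset\big)\le4^V(2/3)^t.$$
The last step holds because, given $S'$, the complement of $S$ is a uniform $n$-subset of a set with at least $3n/2$ elements. Summing $\min\{1,N4^V(2/3)^t\}$ over $t$ proves the lemma. □

**Proof of Theorem 1.** We use only the labels 1 and $K$, and take all components of $f^*$ equal.

*The bound $cD/n$.* The intercepts can assign arbitrary values $\pm1$ to $\overline M$ points with distinct profiles. The slopes can assign arbitrary values $\pm1$ to the $ds$ one-word documents at the profiles $x_A$. So some $N$ points, with $\max\{2,D/2\}\le N\le D$, can be labelled arbitrarily under Assumption S. Give $N-1$ of them mass $1/n$ each, put the remaining mass on the last, and draw the labels uniformly at random. The unobserved points contribute an average regret of at least
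$$\frac{N-1}{2n}\Big(1-\frac1n\Big)^n\ge\frac D{32n}.$$

*The distributions.* Now let $L\ge2$ and $d\ge3$. Take a design with $d_0=d$, and suppose that $\bar n=n/(Gh)\ge h^3$. Let $Q\ge2$ be the least integer with $Q^2\log Q\ge\bar n$. Then
$$Q\ge h,\qquad R=Q^2\le\frac{16\bar n}{1+\log\bar n}.\tag{A.7}$$
The first inequality follows from $Q^3\ge\bar n$. The second is clear for $Q=2$. For $Q\ge3$, minimality gives $Q^2\log Q\le4\bar n$, while $1+\log\bar n\le4\log Q$.

Apply Lemmas 2 and 4 to every unit. Let $b_0=N_0\mathbf 1$, where the integer $N_0$ is so large that $b_0+v\ge0$ for all tests $(x,v)$. For $\omega=(\omega_{ui})\in[R]^{G\times h}$, define $P_\omega$ by three steps.

1. Choose a unit $u$ uniformly.
2. With probability $\frac12$, choose one of its frame tests uniformly. Otherwise choose $i\in[h]$ and $r\in[R]\setminus\{\omega_{ui}\}$ uniformly, and take its probe $T_{ir}$.
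3. For the chosen test $(x,v)$, output $(x,b_0+v,K)$ or $(x,b_0,1)$ with equal probabilities.

Let $\theta$ encode $z(\omega_u)$ in each unit $u$. By Lemma 4(b), the function $f_k^*(x,b)=\langle\theta(x),b-b_0\rangle-1$ verifies Assumption S. So $P_\omega\in\mathcal P$.

*Reduction to guessing $\omega$.* Let $\hat\theta$ be the slope of a proper estimator. If $\hat\theta$ fails a test, then every $\hat f_k$ misclassifies at least one of the two documents of that test. Let $\hat\omega_{ui}$ be the least $r$ for which $\hat\theta$ fails the probe $T_{ir}$ of unit $u$, or 1 if there is none. Let $Z$ be the fraction of pairs $(u,i)$ with $\hat\omega_{ui}\ne\omega_{ui}$.

Consider the error conditional on unit $u$. If a frame test of $u$ is failed, this error is at least $1/(60hQ)\ge1/(60R)$. If none is failed, Lemma 4(a) shows that each $i$ with $\hat\omega_{ui}\ne\omega_{ui}$ contributes at least $1/(4hR)$. Averaging over the units gives
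$$e(\hat f,f^0)\ge\frac Z{60R}.\tag{A.8}$$

*The guess is usually wrong.* Draw $\omega$ uniformly and fix $(u,i)$. The number $N$ of training draws that choose a probe with these indices is binomial with parameters $n$ and $1/(2Gh)$. Condition on the positions of these draws, all other draws, the other coordinates of $\omega$, the coins in step 3, and the randomness of the estimator. All of these are jointly independent of $\omega_{ui}$.

Under this conditioning, $\hat\omega_{ui}$ is a fixed function of the selected indices $(r_1,\dots,r_N)\in[R]^N$. Each such sequence has probability at most $(R-1)^{-N}$ given $\omega_{ui}$, and it yields a correct guess for at most one value of $\omega_{ui}$. Therefore
$$\Pr(\hat\omega_{ui}=\omega_{ui})\le\frac1RE\Big(\frac R{R-1}\Big)^N=\frac1R\Big(1+\frac1{2Gh(R-1)}\Big)^n\le\frac{\exp(\bar n/R)}R\le\frac1Q.\tag{A.9}$$
Thus $EZ\ge\frac12$. By (A.7) and (A.8),
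$$\mathcal R_n\ge\frac1{120R}\ge\frac{Gh}{1920\,n}\Big(1+\log\frac n{Gh}\Big)\qquad\text{whenever }n\ge Gh^4.$$
The first design of Lemma 3 gives (3.1). The second has $\kappa/80\le Gh\le\kappa$ and $h\le d$, and gives (3.2). □

**Proof of Theorem 2.** We use Warren's theorem [15] in the form of [16, Corollary 2.1]. It states that $N\ge v$ real polynomials of degree at most $\delta\ge1$ in $v$ variables realize at most $(8\mathrm e\delta N/v)^v$ sign vectors in $\{-1,0,1\}^N$. Together with the trivial bound $3^N$, this gives at most $(22\delta N)^v$ sign vectors for every $N\ge1$. Note also that $d,L\le D\le n$.

Fix $k$. Draw a pool of $2n$ independent observations and train on a uniformly random $n$-subset $S$, presented in random order. The expected error of $\hat f_k$ is $1/n$ times its expected number of mistakes outside $S$. We bound this number conditionally on the pool.

For a score vector $g\in\mathbb R^{2n}$, say that $j$ *certifies* $i$ if
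$$x_j=x_i,\qquad\operatorname{sgn}(y_j-k)=\operatorname{sgn}(y_i-k),\qquad\operatorname{sgn}(y_i-k)(g_i-g_j)\ge0.$$
Let $U(g,S)$ be the set of indices certified by no $j\in S$. It is disjoint from $S$ and has three further properties.

- If $\hat f_k$ is correct on $S$ and $g_i=\langle\hat\theta(x_i),b_i\rangle$, then all mistakes of $\hat f_k$ in the pool lie in $U(g,S)$.
- It depends on $g$ only through the signs of the differences $g_i-g_j$ with $x_i=x_j$.
- For fixed $g$ it is a stable rule of size $2\overline M$. In each profile, retain a lowest-scoring point with $y>k$ and a highest-scoring point with $y\le k$, when they exist.

*First count.* For a multiplicative slope, the score differences are at most $4n^2$ polynomials of degree at most $L$ in $d\sum_lm_l\le2ds$ variables. So at most $\exp(Cds\log n)$ different rules $U(g,\cdot)$ arise. By Lemma 5, the expected number of mistakes is at most $C(\overline M+ds\log n)$.

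*Second count.* Let $\varphi$ collect the factors of covariates $2,\dots,L$. It has at most $2ds'$ coordinates. For each subset $S$ on which all problems (2.2) are feasible, let $g^{\varphi,S}$ be the score vector of their solutions, and put $U_\varphi(S)=U(g^{\varphi,S},S)$. The mistakes of a block-margin estimator lie in $U_\varphi(S)$ for some $\varphi$.

For pairs in the pool with $x_i=x_j$, write $a_{ij}=\tilde w(x_i)\circ(b_i-b_j)$. For a set $I$ of at most $d$ such pairs, let $X_I$ be the matrix with these rows, and define
$$\Gamma_I=X_IX_I^T,\qquad\lambda_I=2\operatorname{adj}(\Gamma_I)\mathbf 1,\qquad w_I=X_I^T\lambda_I,$$
with $\det\Gamma_\emptyset=1$ and $w_\emptyset=0$. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones, a problem (2.2) is feasible if and only if some set $I$ of at most $d$ of its constraints satisfies
$$\det\Gamma_I>0,\qquad\lambda_I\ge0,\qquad\langle w_I,a_{ij}\rangle\ge2\det\Gamma_I\ \text{ for all its constraints }(i,j).\tag{A.10}$$
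Its unique solution is then $w_I/\det\Gamma_I$.

Condition (A.10) remains true when constraints outside $I$ are removed. Hence $g^{\varphi,S}$ is unchanged if $S$ is reduced while keeping the endpoints of one such set $I$ for each level of the first covariate. So $U_\varphi$ is stable of size $2dm_1+2\overline M\le4D$.

By (A.10), the entire map $U_\varphi$, including its domain, is determined by the signs of $\det\Gamma_I$, the entries of $\lambda_I$, the quantities $\langle w_I,a_{ij}\rangle-2\det\Gamma_I$, and the quantities $\langle w_I,a_{ij}\rangle$. These are at most $(4n^2+1)^d(1+d+8n^2)$ polynomials in $\varphi$, of degree at most $2dL$. There are thus at most $\exp(Cd^2s'\log n)$ different rules $U_\varphi$, and just one if $L=1$. Lemma 5 bounds the expected number of mistakes by $C(D+d^2s'\log n)$.

Taking the smaller of the two bounds and averaging over $k$ proves the first assertion.

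*The case $d\le2$.* If $d=1$, the signs of the score differences are determined by the signs of the numbers $\theta(x)$. The first count then involves at most $3^{\overline M}$ rules, which gives regret at most $C\overline M/n$.

If $d=2$, put $m=\sum_lm_l\le2s$ and consider factors of the form
$$w^{(l)}_a=\big(\varsigma_{la1},\ \varsigma_{la2}\exp(\psi_{la})\big),\qquad\varsigma\in\{-1,1\}^{2m},\quad\psi\in\mathbb R^m.$$
Some slope of this form has $g_i>g_j$ for all comparable training pairs. To obtain one, perturb the factors of $f^*$ so that no entry vanishes, and rescale each factor by a positive number.

For fixed $\varsigma$, the condition $g_i>g_j$ has the form $c_1+c_2\exp(\sum_l\psi_{l,x_{il}})>0$ with real $c_1,c_2$. It is equivalent to an affine inequality $\langle\rho_{ij},\psi\rangle+\rho^0_{ij}>0$, possibly with $\rho_{ij}=0$. Choose the first $\varsigma$ for which these inequalities are feasible. Minimize $\|\psi'\|_2^2+\tau^2$ subject to $\tau\ge1$ and $\langle\rho_{ij},\psi'\rangle+\rho^0_{ij}\tau\ge1$, and set $\psi=\psi'/\tau$. With the intercepts $-M_k(x)$ from (A.1), this is a proper estimator that classifies the training data correctly.

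For each $\varsigma$, the minimizer is determined by at most $m+1$ constraints, by the argument used for (A.10). We obtain $4^m$ stable rules of size $2(m+1)+2\overline M$. Lemma 5 now gives regret at most $CD/n$. □

**Proof of Corollaries 1 and 2.** Since $\kappa,d\le D$, the condition $n\ge D^4$ implies $n\ge\kappa d^3$. When $\kappa>0$, it also implies $\log(n/\kappa)\ge\frac34\log n$. Moreover, $d\le3(d-2)$ for $d\ge3$. Corollary 1 follows from Theorems 1 and 2 and Lemma 1.

For Corollary 2, Assumption S remains valid when the profile is treated as a single covariate with $\overline M$ levels. That model has $s'=0$ and $D\le2d\overline M$. Theorem 2 gives the bound for $n\ge2d\overline M$, and it is trivial for smaller $n$. □

**Proof of Theorem 3.** Use the second design of Lemma 3 with $d_0=d-1$, so that $Gh\ge\kappa/160$ and word $d$ is unused. For $j\ge1$ put
$$n_j=4^{3^j},\qquad\mu_j=c_0n_j^{-1/2},\qquad\bar n_j=\frac{n_j\mu_j}{Gh},$$
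where $c_0$ makes $\sum_j\mu_j=1$. Then $n_j\sum_{j'>j}\mu_{j'}\to0$ and $\log\bar n_j\sim\frac12\log n_j$. Let $Q_j\ge2$ be the least integer with $Q_j^2\log Q_j\ge\bar n_j$, and let $R_j=Q_j^2$. Draw $\omega^j\in[R_j]^{G\times h}$ uniformly and independently for all $j$, and write $\omega=(\omega^j)_{j\ge1}$.

*Nested systems.* In each unit $u$ we construct an $(h,Q_j)$-system for every stage $j$, depending only on $\omega^1,\dots,\omega^{j-1}$. Lemma 4 supplies its tests. Call its frame tests, and its probes with $r\ne\omega^j_{ui}$, *retained*. Let $z^j$ be its point $z(\omega_u^j)$. By (A.6), the value of each test is a continuous function of the point of $\mathcal C$ encoded in the unit. We maintain the property that all tests retained up to stage $j$ have value greater than 2 at $z^j$.

Stage 1 uses the system of Lemma 2. Given stage $j$, choose a ball around $z^j$, of radius at most $2^{-j}$ and contained in $\{0<z_1<1\}$, such that these values exceed 2 at all its points in $\mathcal C$. For a small rational $\rho>0$, the invertible rational affine map
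$$\Psi(z)=z^j+\big(\rho z_1,\ 2\rho z_1^jz_1+\rho^2z_2,\ \rho z_3,\dots,\rho z_q\big)$$
sends $[0,1]^q$ into this ball. It satisfies $\Psi(z)_2-\Psi(z)_1^2=\rho^2(z_2-z_1^2)$. It therefore carries the $(h,Q_{j+1})$-system of Lemma 2 to another such system, which we use at stage $j+1$. The choice of the ball and Lemma 4(b) preserve the stated property.

The points $z^j$ converge to some $z^\infty\in\mathcal C$, at which every retained test has value at least 2.

*The distribution.* Let $\theta$ encode these limits in all units. For each feature that serves as $A$ in some unit, choose the weight of word $d$ at $x_A$ so that $\langle\theta(x_A),\mathbf 1\rangle=0$. At the other three profiles of a unit, the entries of $\theta_J$ already sum to zero by (A.6).

For a test $(x,v)$ of that unit, take $b_0=\|v\|_\infty\mathbf 1$ if $x=x_A$, and $b_0=\|v\|_\infty\mathbf 1_J$ otherwise. Then $b_0$ and $b_0+v$ are count vectors, and $\langle\theta(x),b_0\rangle=0$. Define $P_\omega^j$ by the three steps in the proof of Theorem 1, using the tests of stage $j$ and these base documents. Put $P_\omega=\sum_j\mu_jP^j_\omega$. The function $f^*_k(x,b)=\langle\theta(x),b\rangle-1$ shows that $P_\omega\in\mathcal P$.

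*The regret.* Define $\hat\omega^j$ and $Z_j$ as before, from $\hat f_{n_j}$ and the probes of stage $j$. For large $j$ we have $\bar n_j\ge h^3$, so (A.7) and (A.8) give
$$e(\hat f_{n_j},f^0)\ge\frac{\mu_jZ_j}{60R_j}\ge\frac{Gh(1+\log\bar n_j)}{960\,n_j}\,Z_j.\tag{A.11}$$

Suppose that no training draw comes from a stage after $j$. The sample then depends on $\omega^j_{ui}$ only through the corresponding probes of stage $j$. The argument for (A.9) applies on this event, with $N$ binomial with parameters $n_j$ and $\mu_j/(2Gh)$. Hence
$$\Pr(\hat\omega^j_{ui}=\omega^j_{ui})\le\frac1{Q_j}+n_j\sum_{j'>j}\mu_{j'}\longrightarrow0.$$
Thus $EZ_j\to1$, and so $\Pr(Z_j\ge\frac12)\to1$. By the reverse Fatou lemma, some $\omega$ satisfies $\limsup_j\Pr(Z_j\ge\frac12\mid\omega)=1$. For $P=P_\omega$, the theorem follows from (A.11). □
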